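\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{{\cal H}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finite Verification of Optimality and Uniqueness for Legendre Quadratic Programs with Convex Quadratic Constraints in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We consider nonconvex quadratic programs with finitely many convex quadratic constraints in a Hilbert space. We assume Slater's condition, and that the quadratic part of the objective is a Legendre form which is positive on nonzero recession directions. We determine when the optimal value and the solution set can be verified exactly from finitely many operator--vector products and a G\aa rding lower bound. This is possible if and only if the objective grows quadratically with the distance to some finite-dimensional subspace, and if and only if the optimal value has a Krivine--Stengle certificate built from finitely many quadratic polynomials. It is always possible with one nonlinear constraint. It is possible with two if the solution set is finite, and with any number if there are finitely many optimal multipliers, hence for almost every right-hand side satisfying Slater's condition. Examples with two and three ellipsoids show that these thresholds are exact. In answer to a question of Dong, we obtain a finite test for uniqueness which is necessary and sufficient when the active gradients are linearly independent or at most two constraints are nonlinear. No second-order condition is needed.
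\end{quote}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, and operators are linear and continuous. We write $A\succeq A'$ when $A-A'$ is self-adjoint and positive semidefinite, and $P_E$ for the orthogonal projection onto a closed subspace $E$. A data point
$$\omega=(T,c,T_1,\dots,T_m,c_1,\dots,c_m,\alpha_1,\dots,\alpha_m)$$
consists of a self-adjoint operator $T$, operators $T_i\succeq0$, vectors $c,c_i\in\HH$ and real numbers $\alpha_i$. It defines the problem
\begin{equation}\label{QP}
\begin{cases}
\min\ f(x,\omega):=\frac12\ip{x}{Tx}+\ip{c}{x}\\
\mbox{s. t. }\ g_i(x,\omega):=\frac12\ip{x}{T_ix}+\ip{c_i}{x}+\alpha_i\leqslant0,\quad i=1,\dots,m,
\end{cases}\tag{$QP_\omega$}
\end{equation}
with feasible set $F(\omega)$, global solution set $\Sol(\omega)$ and optimal value $\varphi(\omega)$. The argument $\omega$ is omitted when it is fixed. The set $J=\{i\mid T_i\neq0\}$ indexes the \emph{nonlinear} constraints. The number of linear constraints is never restricted.

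Unless the contrary is stated, we make three assumptions.
\begin{itemize}
\item[(A1)] The form $\ip{x}{Tx}$ is a Legendre form (Definition \ref{def:leg}).
\item[(A2)] There are $\hat x\in\HH$ and $\rho>0$ with $g_i(\hat x)\leqslant-\rho$ for all $i$.
\item[(A3)] $\ip{v}{Tv}>0$ for every nonzero $v$ in the recession cone
$$0^+F=\{v\mid T_iv=0,\ \ip{c_i}{v}\leqslant0,\ i=1,\dots,m\}.$$
\end{itemize}

Dong \cite[Theorems 2.2 and 3.2]{Dong} showed that, under (A1), the map $\Sol(\cdot)$ is continuous at a solvable problem exactly when (A2) and (A3) hold and the solution is unique. That paper ends by asking for a verifiable sufficient condition for uniqueness.

The usual conditions for global optimality rest on convexity of the Lagrangian or on some other hidden convexity. For Hilbert spaces, see \cite{GMM} on one constraint and \cite{BB} on a structured class of problems. Already with two ellipsoids, however, the Lagrangian can be nonconvex at a global solution \cite{Yuan}. Second-order conditions are not necessary for uniqueness either, since quadratic growth can fail even on a ball \cite{JL}.

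In $\R^n$ there are algebraic answers. The theorem of Krivine \cite{Krivine} and Stengle \cite{Stengle} certifies optimality or uniqueness by one polynomial identity. Under linear independence, strict complementarity and a second-order condition, certificates without denominators are due to Nie \cite{Nie}, and Huang \cite{Huang} has recently bounded their degree. These results concern finitely many variables. In a related operator setting, that of state polynomials, the Krivine--Stengle theorem is false \cite{KMVW}.

We first give the word ``verifiable'' a precise meaning, in the spirit of information-based complexity \cite{TWW}. A verification knows the vectors and scalars in $\omega$, the inequalities $T_i\succeq0$, and a G\aa rding lower bound for $T$. It may apply the operators to finitely many vectors. We call the problem \emph{finitely determined} if such information can force its optimal value and its solution set. Under (A1)--(A3) we prove that the following are equivalent (Theorems \ref{thm:crit} and \ref{thm:alg}):
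\begin{itemize}
\item the problem is finitely determined;
\item a member of an explicit family of finite-dimensional relaxations is exact;
\item $f(x)-\varphi\geqslant\gamma\,\dist(x,E)^2$ on $F$, for some $\gamma>0$ and some finite-dimensional subspace $E$;
\item the inequality $f\geqslant\varphi$ on $F$ has a Krivine--Stengle certificate built from finitely many quadratic polynomials.
\end{itemize}
Our main result, Theorem \ref{thm:main}, together with Examples \ref{ex:two} and \ref{ex:three}, shows when these properties hold under (A1)--(A3):
\begin{center}
\begin{tabular}{l|ccc}
 & $|J|\leqslant1$ & $|J|=2$ & $|J|\geqslant3$\\ \hline
no further assumption & always & can fail & can fail\\
finitely many solutions & always & always & can fail\\
a unique solution & always & always & can fail\\
finitely many optimal multipliers & always & always & always
\end{tabular}
\end{center}
This gives a finite test for uniqueness that is always sufficient. The test is also necessary if $|J|\leqslant2$ or the active gradients are linearly independent, however slowly the objective grows (Corollary \ref{cor:answer}). For a certain stable problem with three ellipsoids, no verification of the above kind exists.

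Several of our tools are classical. The relaxations adapt Aronszajn's intermediate problems for eigenvalue bounds \cite{Aronszajn}. Combining a finite-dimensional reduction with the \L ojasiewicz inequality is an idea of Simon \cite{Simon}. Our subspaces are of Krylov type, and we use the local Smith form of a Fredholm family as in \cite{GS}.

Section 2 characterizes finite determinacy. Section 3 establishes the table. Section 4 treats algebraic certificates and the test for uniqueness.

\section{Finite Determinacy of the Global Solution Set}

\begin{definition}[see \cite{Hestenes}]\label{def:leg}
A continuous quadratic form $Q$ is a \emph{Legendre form} if it is weakly lower semicontinuous and the relations $x_k\rightharpoonup x$, $Q(x_k)\to Q(x)$ together imply $x_k\to x$.
\end{definition}

The Legendre forms are exactly the sums of an elliptic form and a form of finite rank \cite[Proposition 3.79]{BS}. In particular their operators are Fredholm, and their restrictions to closed subspaces are Legendre forms. We fix $\beta>0$ and a self-adjoint operator $K$ of finite rank with
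\begin{equation}\label{garding}
T\succeq2\beta\,\Id-K,
\end{equation}
and we put $B=\beta\,\Id-K$ and $T_0=T-B\succeq\beta\,\Id$. We also write $g_+=\max\{0,g_1,\dots,g_m\}$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{itemize}
\item[{\rm(a)}] There is no sequence with $\|v_k\|\leqslant1$ along which all the quantities
$$\ip{v_k}{T_iv_k},\quad\ip{c_i}{v_k}\quad(1\leqslant i\leqslant m),\qquad \ip{v_k}{Tv_k}+\beta(1-\|v_k\|^2)$$
have nonpositive upper limits.
\item[{\rm(b)}] There is $\eta>0$ with $f(x)\geqslant\eta\|x\|^2-C$ on $F$, and $\Sol(\omega)\neq\emptyset$.
\item[{\rm(c)}] $\dist(x,F)\leqslant\rho^{-1}\|x-\hat x\|\,g_+(x)$ for all $x\in\HH$.
\item[{\rm(d)}] If a differentiable function $h$ attains its minimum over $F$ at $x$, then there is $\lambda\in\R^m_+$ with
$$\nabla h(x)+\sum_i\lambda_i\nabla g_i(x)=0,\qquad\lambda_ig_i(x)=0,\qquad\rho\sum_i\lambda_i\leqslant\|\nabla h(x)\|\,\|x-\hat x\|.$$
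\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $v_k\rightharpoonup v$. Weak lower semicontinuity gives $v\in0^+F$ and $\ip{v}{Tv}\leqslant0$, so $v=0$ by (A3). Then $Kv_k\to0$. By \eqref{garding} the last quantity is at least $\beta-o(1)$, a contradiction.

(b) Otherwise there are $x_k\in F$ with $f(x_k)<\|x_k\|^2/k-k$. Then $\|x_k\|\to\infty$, and $v_k=x_k/\|x_k\|$ contradicts (a). A solution exists because $f$ is weakly lower semicontinuous and $F$ is weakly closed.

(c) With $t=g_+(x)$, the point $(\rho x+t\hat x)/(\rho+t)$ is feasible.

(d) The point $x$ minimizes the linear function $\ip{\nabla h(x)}{\cdot}$ over $F$, so multipliers exist by (A2). By convexity,
$$\rho\sum_i\lambda_i\leqslant\sum_i\lambda_i\ip{\nabla g_i(x)}{x-\hat x}=\ip{\nabla h(x)}{\hat x-x}.\qedhere$$
\end{proof}

\begin{definition}
Let $E$ be a finite-dimensional subspace. A data point $\omega'$ is \emph{$E$-consistent} with $\omega$ if it has the same $c,c_i,\alpha_i$, and its operators satisfy
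$$T'\succeq B,\qquad T_i'\succeq0,\qquad T'e=Te,\qquad T_i'e=T_ie\quad\mbox{for all }e\in E.$$
The problem \eqref{QP} is \emph{finitely determined} if there is a finite-dimensional $E$ such that $\varphi(\omega')=\varphi(\omega)$ and $\Sol(\omega')=\Sol(\omega)$ for every $E$-consistent $\omega'$.
\end{definition}

Some lower bound such as $T'\succeq B$ is indispensable, since finitely many products cannot exclude a very negative direction orthogonal to $E$.

Among the $E$-consistent data there is a smallest one. For $A\succeq0$, put $A^E=A^{1/2}P_{A^{1/2}E}A^{1/2}$. This operator is positive semidefinite, agrees with $A$ on $E$, and has range $AE$. The projection theorem gives
\begin{align}
\ip{x}{A^Ex}&=\max_{e\in E}\big(2\ip{Ae}{x}-\ip{Ae}{e}\big),\label{max}\\
\ip{x}{(A-A^E)x}&=\min_{e\in E}\ip{x-e}{A(x-e)}.\label{min}
\end{align}
Let $\omega^E$ be obtained from $\omega$ by replacing $T$ with $B+T_0^E$ and each $T_i$ with $T_i^E$. We call $(QP_{\omega^E})$ the \emph{intermediate problem} and denote its functions by $f^E$ and $g_i^E$.

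Let $W_E$ be the finite-dimensional space spanned by $E$, $TE$, the spaces $T_iE$, the range of $K$, and the vectors $c,c_i$. With $w=P_{W_E}x$ we have
\begin{equation}\label{split}
f^E(x)=f^E(w)+\tfrac\beta2\|x-w\|^2,\qquad g_i^E(x)=g_i^E(w).
\end{equation}
Thus the intermediate problem is a quadratic program on $W_E$ with $m$ convex constraints. By \eqref{max}, it is computed from $(m+1)\dim E$ operator--vector products.

\begin{lemma}\label{lem:test}
If $\emptyset\neq\Sol(\omega^E)\subset E$, then every $E$-consistent $\omega'$, and in particular $\omega$, has the same optimal value and solution set as $\omega^E$.
\end{lemma}

\begin{proof}
By \eqref{max}, $(T'-B)^E=T_0^E$ and $(T_i')^E=T_i^E$. By \eqref{min}, $f(\cdot,\omega')\geqslant f^E$ and $g_i(\cdot,\omega')\geqslant g_i^E$, with equality on $E$. Hence every $x\in F(\omega')$ has $f(x,\omega')\geqslant\varphi(\omega^E)$, and equality implies $x\in\Sol(\omega^E)$. Conversely, the points of $\Sol(\omega^E)$ lie in $E$, so they are feasible for $\omega'$ and attain this value.
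\end{proof}

\begin{theorem}\label{thm:crit}
Under {\rm(A1)--(A3)}, the following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] \eqref{QP} is finitely determined;
\item[{\rm(b)}] $\varphi(\omega^E)=\varphi(\omega)$ for some finite-dimensional $E$;
\item[{\rm(c)}] there are a finite-dimensional $E$ and $\gamma>0$ such that
\begin{equation}\label{growth}
f(x)-\varphi\geqslant\gamma\,\dist(x,E)^2\quad\mbox{for all }x\in F;
\end{equation}
\item[{\rm(d)}] $\emptyset\neq\Sol(\omega^E)\subset E$ for some finite-dimensional $E$.
\end{itemize}
In particular, finite determinacy does not depend on the choice of $\beta$ and $K$ in \eqref{garding}.
\end{theorem}

\begin{proof}
Lemma \ref{lem:test} shows that (d) implies (a). Since $\omega^E$ is $E$-consistent, (a) implies (b). If (b) holds and $x\in F\subset F(\omega^E)$, then \eqref{min} and $T_0\succeq\beta\,\Id$ give
$$f(x)-\varphi\geqslant f(x)-f^E(x)\geqslant\tfrac\beta2\dist(x,E)^2.$$
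So (b) implies (c).

Assume that \eqref{growth} holds for a subspace $E_0$. Enlarge $E_0$ so that it contains $c$, the $c_i$ and the range of $K$. Put
$$E_{j+1}=E_j+\sum_{i=0}^mT_iE_j,\qquad P_j=P_{E_j},\qquad M=\max_{0\leqslant i\leqslant m}\|T_i\|.$$
We claim that for some $k\geqslant1$,
\begin{equation}\label{claim}
x\in F(\omega^{E_k})\ \mbox{ and }\ f^{E_k}(x)\leqslant\varphi\quad\Longrightarrow\quad x\in E_0.
\end{equation}
The two problems agree on $E_0$, and $\Sol(\omega)\subset E_0$ by \eqref{growth}. Hence \eqref{claim} gives $\Sol(\omega^{E_k})=\Sol(\omega)\subset E_k$, which is (d).

Suppose that for each $k$ some point $x_k$ violates \eqref{claim}, and let $\delta_k=\|x_k-P_0x_k\|>0$. By orthogonality there is $j\in\{1,\dots,k\}$ with $\|(P_j-P_{j-1})x_k\|\leqslant\delta_k/\sqrt k$. Put $y_k=P_jx_k$. The vectors $T_iP_{j-1}x_k$ lie in $E_j$ and are therefore orthogonal to $x_k-y_k$. Consequently
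$$|\ip{T_iy_k}{x_k-y_k}|\leqslant M\delta_k^2/\sqrt k,\qquad i=0,\dots,m.$$
Take $e=y_k$ in \eqref{max}. Since $x_k-y_k$ is orthogonal to $y_k$, $c$, the $c_i$ and the range of $K$, we obtain
\begin{equation}\label{cut}
f(y_k)+\tfrac\beta2\|x_k-y_k\|^2\leqslant\varphi+\frac{M\delta_k^2}{\sqrt k},\qquad
g_i(y_k)\leqslant\frac{M\delta_k^2}{\sqrt k},\qquad\ip{c_i}{y_k}+\alpha_i\leqslant0.
\end{equation}

If $\|x_k\|\to\infty$ along a subsequence, then \eqref{cut} and $\delta_k\leqslant\|x_k\|$ show that $v_k=y_k/\|x_k\|$ contradicts Lemma \ref{lem:basic}(a). So $\{x_k\}$ is bounded. The function $f-\gamma\,\dist(\cdot,E_0)^2$ is Lipschitz on bounded sets and is at least $\varphi$ on $F$. By Lemma \ref{lem:basic}(c),
$$f(y_k)-\varphi\geqslant\gamma\,\dist(y_k,E_0)^2-Cg_+(y_k).$$
Now $\dist(y_k,E_0)^2+\|x_k-y_k\|^2=\delta_k^2$, so \eqref{cut} yields
$$\min\{\gamma,\beta/2\}\,\delta_k^2\leqslant(1+C)M\delta_k^2/\sqrt k.$$
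This is false for large $k$.
\end{proof}

\begin{remark}\label{rem:nogo}
Suppose that (c) fails. Let $\bar x\in\Sol(\omega)$, let $E\ni\bar x$ be finite-dimensional, and let $0<\varepsilon\leqslant\beta$. Some $x\in F$ has $f(x)-\varphi<\frac\varepsilon2\dist(x,E)^2$. Let $v$ be the unit vector in the direction $x-P_Ex$. Replacing $T$ by $T-\varepsilon\ip{v}{\cdot}v$ gives $E$-consistent data for which $\bar x$ is not a solution. Hence no correct procedure can certify $\bar x$ from the a priori bounds and finitely many products, however it chooses its vectors.
\end{remark}

\section{Sufficient Conditions for Finite Determinacy}

Let $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$, with gradient $\nabla L$ in $x$. Its Hessian $T(\lambda)=T+\sum_i\lambda_iT_i$ depends only on $\lambda_J=(\lambda_i)_{i\in J}$, and we also denote it by $T(\lambda_J)$. For $\lambda\geqslant0$ it satisfies \eqref{garding}. We call $(x,\lambda)$ an \emph{optimal pair}, and $\lambda$ an \emph{optimal multiplier}, if
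$$x\in\Sol(\omega),\qquad\lambda\geqslant0,\qquad\nabla L(x,\lambda)=0,\qquad\lambda_ig_i(x)=0\ \mbox{ for all }i.$$

A failure of \eqref{growth} produces a nearly optimal pair of a special form.

\begin{lemma}\label{lem:defect}
There are $\varepsilon_0\in(0,1]$ and $R>0$ with the following property. Let $E$ be finite-dimensional, let $0<\varepsilon\leqslant\varepsilon_0$, and suppose that \eqref{growth} fails for $\gamma=\varepsilon/2$. Then there are $x\in F$ and $\lambda\geqslant0$, both of norm at most $R$, such that with $\delta=\dist(x,E)$,
\begin{equation}\label{defect}
\nabla L(x,\lambda)=\varepsilon(x-P_Ex),\qquad\lambda_ig_i(x)=0\ \mbox{ for all }i,\qquad0\leqslant f(x)-\varphi<\tfrac12\varepsilon\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\varepsilon_0=\min\{1,\beta,\eta\}$ and $h=f-\frac\varepsilon2\dist(\cdot,E)^2$. The Hessian of $h$ is bounded below by $B$, so $h$ is weakly lower semicontinuous. Also $h(x)\geqslant\frac\eta2\|x\|^2-C$ on $F$. Hence $h$ attains its minimum over $F$ at some $x$. Since $h(x)<\varphi$, the norm of $x$ is bounded independently of $E$ and $\varepsilon$. Lemma \ref{lem:basic}(d) supplies $\lambda$ and bounds it.
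\end{proof}

We call a pair $(x,\lambda)$ as in Lemma \ref{lem:defect} an \emph{$(E,\varepsilon)$-defect}. Its \emph{type} is the active set $I=\{i\mid g_i(x)=0\}$. A set $I\subset\{1,\dots,m\}$ is \emph{excluded} if there are a finite-dimensional $E_I$ and $\varepsilon_I>0$ such that no $(E,\varepsilon)$-defect of type $I$ exists when $E\supset E_I$ and $\varepsilon\leqslant\varepsilon_I$. If every $I$ is excluded, then \eqref{growth} holds for $E=\sum_IE_I$ and some $\gamma>0$.

From now on, constants do not depend on $E$, $\varepsilon$ or the defect. To exclude $I$ it suffices to find $E_I$ such that all defects of type $I$ with $E\supset E_I$ satisfy
\begin{equation}\label{goal}
\dist(x,E_I)\leqslant C\sqrt\varepsilon\,\delta.
\end{equation}
Indeed, the left side is at least $\delta$, and $\delta>0$ by \eqref{defect}.

\begin{lemma}\label{lem:krylov}
For each $\mu\in\R^m_+$ and each integer $k\geqslant0$ there are a finite-dimensional subspace $V_k(\mu)$ and a constant $C$ such that
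$$\dist(x,V_k(\mu))\leqslant C\big(\|\lambda_J-\mu_J\|^k\,\|x\|+\|\nabla L(x,\lambda)\|\big)$$
whenever $x\in\HH$ and $\|\lambda\|\leqslant R$.
\end{lemma}

\begin{proof}
The operator $A=T(\mu)$ is Fredholm. For finite-dimensional $W$, the operator $(\Id-P_W)A$ therefore has closed range, and its kernel, the preimage $A^{-1}W$, has finite dimension. Thus $\dist(x,A^{-1}W)\leqslant C\,\dist(Ax,W)$. Put
$$V_0=\{0\},\qquad V_{k+1}=A^{-1}\Big({\rm span}\{c,c_1,\dots,c_m\}+\sum_{i\in J}T_iV_k\Big).$$
From $Ax=\nabla L(x,\lambda)-c-\sum_i\lambda_ic_i-\sum_{i\in J}(\lambda_i-\mu_i)T_ix$ we get
$$\dist(x,V_{k+1})\leqslant C\big(\|\nabla L(x,\lambda)\|+\|\lambda_J-\mu_J\|\,\dist(x,V_k)\big).$$
The assertion follows by induction on $k$.
\end{proof}

Let $N$ be the range of $K$. By \eqref{garding}, the form of $T(\lambda)$ is elliptic on $N^\perp$ for all $\lambda$ in a neighborhood of $\R^m_+$. For such $\lambda$ and for $y\in N$ there is a unique point $X(y,\lambda)\in y+N^\perp$ at which $\nabla L(\cdot,\lambda)$ belongs to $N$. The map $X$ is real analytic and does not depend on $\alpha_1,\dots,\alpha_m$. The vector $z=x-X(P_Nx,\lambda)$ lies in $N^\perp$ and satisfies $\ip{z}{T(\lambda)z}=\ip{z}{\nabla L(x,\lambda)}$. Hence, for $\lambda\geqslant0$,
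\begin{equation}\label{LS}
\|x-X(P_Nx,\lambda)\|\leqslant(2\beta)^{-1}\|\nabla L(x,\lambda)\|.
\end{equation}

We use the \L ojasiewicz inequality in the following form \cite[Theorem 6.4]{BM}. If $u,v$ are continuous subanalytic functions on a compact subanalytic subset of $\R^n$, and $u=0$ implies $v=0$, then $|v|^k\leqslant C|u|$ for some $C$ and some integer $k\geqslant1$.

Let $Z_I$ be the set of optimal pairs with $g_i(x)=0$ for $i\in I$ and $\lambda_i=0$ for $i\notin I$.

\begin{lemma}\label{lem:finite}
If $\lambda_J$ takes only finitely many values on $Z_I$, then $I$ is excluded.
\end{lemma}

\begin{proof}
Let $D$ be the compact set of all $(y,\lambda)\in N\times\R^m_+$ with $\|y\|\leqslant R$, $\|\lambda\|\leqslant R$ and $\lambda_i=0$ for $i\notin I$. Define
$$r(x,\lambda)=\|\nabla L(x,\lambda)\|+|f(x)-\varphi|+g_+(x)+\sum_{i\in I}|g_i(x)|.$$
The function $u(y,\lambda)=r(X(y,\lambda),\lambda)$ is continuous and subanalytic on $D$. It vanishes only if $(X(y,\lambda),\lambda)\in Z_I$.

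A defect of type $I$ has $(P_Nx,\lambda)\in D$ and $r(x,\lambda)\leqslant C\varepsilon\delta$, by \eqref{defect} and $\delta\leqslant R$. Since $r$ is Lipschitz on bounded sets, \eqref{LS} gives
\begin{equation}\label{res}
u(P_Nx,\lambda)\leqslant C\varepsilon\delta.
\end{equation}
If $Z_I$ is empty, then $u$ has a positive minimum on $D$, and \eqref{res} is impossible for small $\varepsilon$.

Otherwise, choose multipliers $\mu^1,\dots,\mu^l$ that represent the values of $\lambda_J$ on $Z_I$. The \L ojasiewicz inequality gives an integer $k$ with
$$\min_j\|\lambda_J-\mu_J^j\|^k\leqslant Cu(y,\lambda)\quad\mbox{on }D.$$
Put $E_I=\sum_jV_k(\mu^j)$. By \eqref{res} and Lemma \ref{lem:krylov}, every defect of type $I$ has $\dist(x,E_I)\leqslant C\varepsilon\delta$. This implies \eqref{goal}.
\end{proof}

A segment of multipliers calls for a different tool. Its proof uses the Legendre property in an essential way.

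\begin{lemma}\label{lem:pencil}
Let $A(\theta)$ be an affine family of self-adjoint operators on a Hilbert space, whose forms are Legendre forms for $\theta$ in a compact interval $\Theta$. Then there are a finite-dimensional subspace $V$ and a constant $C$ such that
$$\dist(d,V)\leqslant C\|A(\theta)d\|\quad\mbox{for all }d\mbox{ and all }\theta\in\Theta.$$
\end{lemma}

\begin{proof}
By compactness it suffices to treat $\theta$ near a given $\theta_0\in\Theta$. The space $Y=\ker A(\theta_0)$ has finite dimension $n$, and $A(\theta_0)$ is invertible on $Y^\perp$. For $\theta$ near $\theta_0$ and $y\in Y$, let $U(\theta)y$ be the unique point of $y+Y^\perp$ that $A(\theta)$ maps into $Y$. Put $S(\theta)=A(\theta)U(\theta):Y\to Y$. Both maps are analytic in $\theta$. For $y=P_Yd$, uniform invertibility on $Y^\perp$ gives
\begin{equation}\label{schur}
\|d-U(\theta)y\|+\|S(\theta)y\|\leqslant C\|A(\theta)d\|.
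\end{equation}

Take the Smith form of $S$ over the principal ideal ring of convergent real power series at $\theta_0$. It provides analytic bases $\{y_j(\theta)\}$ and $\{b_j(\theta)\}$ of $Y$, an integer $p\leqslant n$, and integers $k_j\geqslant0$ such that
$$S(\theta)y_j(\theta)=(\theta-\theta_0)^{k_j}b_j(\theta)\quad(j\leqslant p),\qquad S(\theta)y_j(\theta)=0\quad(j>p).$$
Write $u_j(\theta)=U(\theta)y_j(\theta)$.

Let $j,l>p$ and $\theta\neq\theta'$. The affine function $t\mapsto\ip{u_j(\theta)}{A(t)u_l(\theta')}$ vanishes at $\theta$ and at $\theta'$, hence at $\theta_0$. By continuity the same conclusion holds for $\theta=\theta'$. So the form of $A(\theta_0)$ vanishes on the span $V'$ of all $u_j(\theta)$ with $j>p$ and $\theta$ near $\theta_0$. A Legendre form is elliptic on a subspace of finite codimension, and therefore $V'$ has finite dimension.

Let $V$ be spanned by $V'$ and, for each $j\leqslant p$, the first $k_j$ Taylor coefficients of $u_j$ at $\theta_0$. For $y=\sum_jt_jy_j(\theta)$ we obtain
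$$\dist(U(\theta)y,V)\leqslant C\sum_{j\leqslant p}|t_j|\,|\theta-\theta_0|^{k_j}\leqslant C\|S(\theta)y\|.$$
Together with \eqref{schur}, this proves the lemma.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Under {\rm(A1)--(A3)}, the problem \eqref{QP} is finitely determined in each of the following cases:
\begin{itemize}
\item[{\rm(i)}] $\lambda_J$ takes only finitely many values on the set of optimal multipliers;
\item[{\rm(ii)}] at most one constraint is nonlinear;
\item[{\rm(iii)}] two constraints are nonlinear and $\Sol(\omega)$ is finite.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:crit} and Lemma \ref{lem:defect}, it suffices to exclude every $I$. Lemma \ref{lem:finite} does this in case (i), which includes $J=\emptyset$. In the other cases we may assume that $\lambda_J$ takes infinitely many values on $Z_I$.

Let $\Pi$ be the orthogonal projection onto
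$$\HH_I=\{d\mid\ip{c_i}{d}=0\mbox{ for all }i\in I\setminus J\}.$$
Consider any $(x^0,\lambda^0)\in Z_I$, and put $a_i=\Pi\nabla g_i(x^0)$. Every $\lambda$ supported in $I$ satisfies
\begin{equation}\label{proj}
\Pi\nabla L(x^0,\lambda)=\sum_{i\in J}(\lambda_i-\lambda_i^0)a_i.
\end{equation}
Let $(x,\lambda)$ be an $(E,\varepsilon)$-defect of type $I$ with $x^0\in E$, and put $d=x-x^0\in\HH_I$. We have $L(x,\lambda)=f(x)$, $L(x^0,\lambda)=\varphi$ and $\ip{\nabla L(x,\lambda)}{d}=\varepsilon\delta^2$. Since $L$ is quadratic in $x$,
$$2(f(x)-\varphi)=\ip{\nabla L(x,\lambda)+\nabla L(x^0,\lambda)}{d}.$$
By \eqref{defect} and \eqref{proj}, it follows that
\begin{equation}\label{key}
-\varepsilon\delta^2\leqslant\sum_{i\in J}(\lambda_i-\lambda_i^0)\ip{a_i}{d}<0.
\end{equation}

\emph{Case} (ii). Let $J=\{1\}$. Choose $(x^0,\lambda^0),(x^1,\lambda^1)\in Z_I$ with $\lambda^0_1\neq\lambda_1^1$; in particular $1\in I$. Put $w=x^1-x^0\in\HH_I$ and $E_I={\rm span}\{x^0,x^1\}$.

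For $j=0,1$, the function $L(\cdot,\lambda^j)$ equals $\varphi$ at both $x^0$ and $x^1$ and is stationary at $x^j$. Hence $\ip{w}{T(\lambda^j)w}=0$. Subtracting these equalities gives $\ip{w}{T_1w}=0$, so $T_1w=0$. Then $g_1(x^0)=g_1(x^1)=0$ gives $\ip{a_1}{w}=0$.

Suppose that there is a defect of type $I$ with $E\supset E_I$. Since $w\in E$, \eqref{defect} and \eqref{proj} yield
$$0=\ip{w}{\nabla L(x,\lambda)}=\ip{w}{\nabla L(x^0,\lambda)+T(\lambda)d}=\ip{Tw}{d}.$$
On the other hand, $0=\Pi\nabla L(x^1,\lambda^1)=(\lambda_1^1-\lambda_1^0)a_1+\Pi Tw$. Taking the inner product with $d$ gives $\ip{a_1}{d}=0$, contrary to \eqref{key}. So $I$ is excluded.

\emph{Case} (iii). Let $J=\{1,2\}$. As $\Sol(\omega)$ is finite, $Z_I$ contains pairs $(x^0,\lambda^0)$ and $(x^0,\lambda^1)$ with $\nu:=\lambda_J^1-\lambda_J^0\neq0$. We number the constraints so that $\nu_2\neq0$. By \eqref{proj}, $\nu_1a_1+\nu_2a_2=0$.

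For a defect of type $I$ with $x^0\in E$, write
$$\lambda_J-\lambda_J^0=\theta\nu+\kappa(1,0),\qquad\mbox{where }|\theta|+|\kappa|\leqslant C.$$
Then $\Pi\nabla L(x^0,\lambda)=\kappa a_1$, and \eqref{key} becomes
\begin{equation}\label{key2}
-\varepsilon\delta^2\leqslant\kappa\ip{a_1}{d}<0.
\end{equation}
In particular $a_1\neq0$ and $\kappa\neq0$. The latter forces $1\in I$, since otherwise $\lambda_1=\lambda_1^0=\nu_1=0$. Thus $g_1(x)=g_1(x^0)=0$, that is, $\ip{a_1}{d}=-\frac12\ip{d}{T_1d}$. Now \eqref{key2} gives $\kappa>0$ and
$$\|\kappa T_1d\|^2\leqslant\kappa^2\|T_1\|\ip{d}{T_1d}\leqslant C\varepsilon\delta^2.$$

Put $\mu=(\max\{\lambda_1-\kappa,0\},\lambda_2)$. Then $0\leqslant\lambda_1-\mu_1\leqslant\kappa$. Since $\Pi\nabla L(x,\lambda)=\Pi T(\lambda)d+\kappa a_1$ has norm at most $\varepsilon\delta$, we obtain
\begin{equation}\label{near}
\|\Pi T(\mu)d+\kappa a_1\|\leqslant C\sqrt\varepsilon\,\delta.
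\end{equation}
The point $\mu$ belongs to $\R^2_+$, has norm at most $R$, and lies on the line $\lambda^0_J+\R\nu$ or on the line $\{0\}\times\R$. It therefore lies on one of two fixed compact segments in $\R^2_+$. On each segment, apply Lemma \ref{lem:pencil} to the compressions of $T(\mu)$ to $\HH_I$ and to $\HH_I\cap a_1^\perp$. Let $E_I$ be spanned by $x^0$ and the four resulting subspaces.

By \eqref{key2}, either $\kappa\leqslant\sqrt\varepsilon\,\delta$ or $|\ip{a_1}{d}|\leqslant\sqrt\varepsilon\,\delta$. In the first case, \eqref{near} gives $\|\Pi T(\mu)d\|\leqslant C\sqrt\varepsilon\,\delta$. In the second, let $\Pi'$ be the projection onto $\HH_I\cap a_1^\perp$. Then $\|d-\Pi'd\|\leqslant C\sqrt\varepsilon\,\delta$, and \eqref{near} gives $\|\Pi'T(\mu)\Pi'd\|\leqslant C\sqrt\varepsilon\,\delta$. In both cases Lemma \ref{lem:pencil} yields \eqref{goal}.
\end{proof}

\begin{corollary}\label{cor:generic}
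Fix all data except $\alpha=(\alpha_1,\dots,\alpha_m)$, and assume {\rm(A1)} and {\rm(A3)}. For Lebesgue almost every $\alpha$ satisfying {\rm(A2)}, the problem is finitely determined.
\end{corollary}

\begin{proof}
The set of $\alpha$ satisfying (A2) is open, and the constants in Lemma \ref{lem:basic}(b),(c) can be chosen locally uniformly on it. Hence $\varphi$ is locally Lipschitz there, and it is differentiable almost everywhere.

For $I\neq\emptyset$, the smooth map $h_I(y,\lambda)=(g_i(X(y,\lambda))-\alpha_i)_{i\in I}$ has a finite-dimensional domain and does not depend on $\alpha$. By Sard's theorem, for almost every $\alpha$ the vector $(-\alpha_i)_{i\in I}$ is a regular value of $h_I$ for all such $I$.

Let $\alpha$ have both properties, and let $(x,\lambda)$ be an optimal pair with active set $I$. Since $x=X(P_Nx,\lambda)$, regularity shows that the gradients $\nabla g_i(x)$, $i\in I$, are linearly independent. By the implicit function theorem there are points $x(\alpha')$, smooth in $\alpha'$ near $\alpha$, which are feasible for $\alpha'$, have active set $I$, and satisfy $x(\alpha)=x$. The function $\alpha'\mapsto f(x(\alpha'))$ majorizes $\varphi$, equals it at $\alpha$, and has gradient $\lambda$ there. Hence $\lambda=\nabla\varphi(\alpha)$. So there is only one optimal multiplier, and Theorem \ref{thm:main}(i) applies.
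\end{proof}

The first example shows that (ii) does not extend to two nonlinear constraints.

\begin{example}\label{ex:two}
Let $x=(a,b,z)\in\HH=\R\times\R\times\ell^2$ and $Sz=3(z_2,z_3,\dots)$. Put
$$p_0=\|z\|^2+a^2-1,\qquad p_1=\ip{z}{Sz}+ab-a,\qquad p_2=\|Sz\|^2+b^2-a^2.$$
For all real $t$,
\begin{equation}\label{pt}
t^2p_0-2tp_1+p_2=\|Sz-tz\|^2+(b-ta)^2-(a-t)^2.
\end{equation}
Consider the problem
$$\begin{cases}\min\ f=3\|z\|^2-9z_1^2+b^2-7a^2\\
\mbox{s. t. }\ g_1=6p_0-4p_1+p_2\leqslant0,\quad g_2=6p_0+4p_1+p_2\leqslant0.\end{cases}$$
The objective is a Legendre form. By \eqref{pt} with $t=\pm2$, the quadratic parts of the constraints are the elliptic forms
$$\|Sz\mp2z\|^2+(b\mp2a)^2+a^2+2\|z\|^2.$$
Also $g_1(0)=g_2(0)=-6$. So (A1)--(A3) hold.

Put $g_0=f+6=p_2-6p_0$. By \eqref{pt} with $t=a$,
\begin{multline}\label{cert}
(12-2a^2)g_0+(a^2+6a+6)g_1+(a^2-6a+6)g_2\\=24\big(\|Sz-az\|^2+(b-a^2)^2\big).
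\end{multline}
On $F$ we have $0\geqslant\frac12(g_1+g_2)\geqslant5a^2-6$. Hence $|a|<1.1$, and the three coefficients on the left of \eqref{cert} are positive. It follows that $g_0\geqslant0$ on $F$.

For $|a|<1$, let $z(a)$ be a multiple of $(1,a/3,(a/3)^2,\dots)$ with $\|z(a)\|^2=1-a^2$. Then $Sz(a)=az(a)$, and $p_0,p_1,p_2$ vanish at $x(a)=(a,a^2,z(a))$. So every $x(a)$ is a solution. The vectors $z(a)$ are eigenvectors for distinct eigenvalues, and therefore $\Sol(\omega)$ lies in no finite-dimensional subspace. Thus \eqref{growth} fails for every $E$ and $\gamma$, and the problem is not finitely determined.
\end{example}

The second example shows that (iii) does not extend to three nonlinear constraints, even when the solution is unique.

\begin{example}\label{ex:three}
Keep the notation of Example \ref{ex:two}. For $i=0,1,2$, let $Q_i$ be the quadratic form on $\R\times\HH$ with $Q_i(\tau,x)=\tau^2g_i(x/\tau)$ for $\tau\neq0$. These are Legendre forms, they vanish at all points $(1,x(a))$, and $\max_iQ_i\geqslant0$ everywhere. Choose $\eta\in(0,\frac12]$, $M>0$ and an orthogonal projection $P$ of finite rank such that
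$$Q_i(\tau,x)\geqslant2\eta\|(\tau,x)\|^2-M\|P(\tau,x)\|^2,\qquad i=0,1,2.$$
For $\xi=(t,\tau,x)\in\R\times\R\times\HH$ put
$$Q(\xi)=\eta\|\xi\|^2-M\|P(\tau,x)\|^2,\qquad G_i(\xi)=t^2+Q_i(\tau,x)-Q(\xi).$$
Then $Q$ is a Legendre form and $G_i(\xi)\geqslant\eta\|\xi\|^2$. Consider the problem
$$\min\ t+Q(\xi)\qquad\mbox{s. t. }\ G_i(\xi)-t\leqslant0,\quad i=0,1,2.$$
The point $(\frac12,0,0)$ is strictly feasible, and (A1)--(A3) hold. Every feasible $\xi$ satisfies
$$t+Q(\xi)\geqslant\max_iG_i(\xi)+Q(\xi)\geqslant t^2\geqslant\eta^2\|\xi\|^4.$$
So $0$ is the unique solution. By \cite{Dong}, the solution map is continuous at this problem.

Let $E$ be finite-dimensional, and choose $a$ with $w=(0,1,x(a))\notin E$. For small $s$, the equation $t=(1-\eta)t^2-s^2Q(w)$ has a root $t(s)=O(s^2)$. At $\xi(s)=sw+(t(s),0,0)$ all three constraints hold with equality, and the objective equals $t(s)^2=O(s^4)$. But
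$$\dist(\xi(s),E)\geqslant|s|\,\dist(w,E)-O(s^2).$$
Hence \eqref{growth} fails for every $\gamma>0$. By Remark \ref{rem:nogo}, finitely many products and the a priori bounds cannot establish that $0$ is the unique solution, or even that it is a solution.
\end{example}

Adding redundant ball constraints to this example gives the same failure for every larger value of $|J|$.

\section{Algebraic Certificates of Optimality and Uniqueness}

By a \emph{quadratic} we mean a continuous polynomial of degree at most two on $\HH$. Let $\cal A$ be the algebra of functions generated by the quadratics.

\begin{definition}
For $h_1,\dots,h_l\in\cal A$, let ${\cal P}(h_1,\dots,h_l)$ be the smallest subset of $\cal A$ that is closed under sums and products and contains the $h_j$, the squares of elements of $\cal A$, and the quadratics that are nonnegative on $\HH$.
\end{definition}

In $\R^n$ a nonnegative quadratic is a finite sum of squares, so this is the usual preordering generated by the $h_j$. The Krivine--Stengle theorem \cite{Krivine,Stengle} says the following about a polynomial $u$ on $\R^n$ and the set $S=\{h_1\geqslant0,\dots,h_l\geqslant0\}$, where ${\cal P}={\cal P}(h_1,\dots,h_l)$:
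\begin{itemize}
\item $u\geqslant0$ on $S$ if and only if $pu=u^{2k}+q$ for some $p,q\in\cal P$ and $k\geqslant1$;
\item $u=0$ on $S$ if and only if $-u^{2k}\in\cal P$ for some $k\geqslant1$.
\end{itemize}

The next lemma is a consequence of a lemma of Amitsur \cite{Amitsur}. We include a proof.

\begin{lemma}\label{lem:amitsur}
Let $W$ be finite-dimensional, and let $R_1,\dots,R_n$ be self-adjoint operators no nontrivial combination of which has finite rank. Put $u(x)=(\ip{x}{R_jx})_{j\leqslant n}$. Then the image of $x\mapsto(P_Wx,u(x))$ has nonempty interior in $W\times\R^n$.
\end{lemma}

\begin{proof}
Let $\cal R$ be the span of the $R_j$, and choose $x$ to maximize $\dim({\cal R}x+W)$. Suppose that $Ax\in W$ for some nonzero $A\in\cal R$. As $A$ has infinite rank, there is $y$ with $Ay\notin{\cal R}x+W$. For small $t\neq0$, the space ${\cal R}(x+ty)+W$ contains $Ay$ and a small perturbation of a basis of ${\cal R}x+W$. This contradicts maximality. Hence the vectors $R_jx$ are linearly independent modulo $W$, and the derivative of the map at $x$ is surjective.
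\end{proof}

We abbreviate the list $-g_1,\dots,-g_m$ to $-g$.

\begin{theorem}\label{thm:alg}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[{\rm(a)}] The problem \eqref{QP} is finitely determined if and only if
\begin{equation}\label{pos}
p\,(f-\varphi)=(f-\varphi)^{2k}+q\quad\mbox{for some }p,q\in{\cal P}(-g)\mbox{ and }k\geqslant1.
\end{equation}
\item[{\rm(b)}] Let $\bar x\in F$. The problem is finitely determined and $\Sol(\omega)=\{\bar x\}$ if and only if
\begin{equation}\label{null}
-\|x-\bar x\|^{2k}\in{\cal P}(f(\bar x)-f,\,-g)\quad\mbox{for some }k\geqslant1.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Choose $E$ such that $\omega^E$ and $\omega$ have the same optimal value and solution set. In the finite-dimensional space $W_E\times\R^2$ consider
$$S=\{(w,s,t)\mid s\geqslant0,\ t\geqslant0,\ g_i^E(w)\leqslant0\mbox{ for all }i\},\qquad\tilde f=f^E(w)+\tfrac\beta2s+t.$$
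Then $\tilde f\geqslant\varphi$ on $S$. In case (b) we have $\bar x\in W_E$ by \eqref{split}, and $\|w-\bar x\|^2+s$ vanishes on $S\cap\{\tilde f\leqslant\varphi\}$. Apply the Krivine--Stengle theorem to the relevant statement, and substitute
$$w=P_{W_E}x,\qquad s=\|x-w\|^2,\qquad t=f(x)-f^E(x).$$
Now $s$ and $t$ are nonnegative quadratics, and $-g_i^E=-g_i+(g_i-g_i^E)\in{\cal P}(-g)$. By \eqref{split}, $\tilde f$ becomes $f$. In case (b), $\|w-\bar x\|^2+s$ becomes $\|x-\bar x\|^2$. This gives \eqref{pos} and \eqref{null}.

\emph{Sufficiency.} Either certificate is an identity involving finitely many quadratics. List them together with $f$ and the $g_i$, and let $s_1,\dots,s_l$ be the nonnegative members of the list.

In case (b), evaluating \eqref{null} at feasible points with $f(x)\leqslant f(\bar x)$ shows that $\Sol(\omega)=\{\bar x\}$. In this case put $v(x)=\|x-\bar x\|^2$ and $e(x)=\ip{\nabla f(\bar x)}{x-\bar x}$. Add $v$ and $e$ to the list, and include among the $s_j$ the quadratics
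\begin{equation}\label{extra}
Cv-e^2\quad\mbox{and}\quad f-\varphi-e+Cv,
\end{equation}
which are nonnegative for large $C$.

Let $R_1,\dots,R_n$ be a basis, modulo operators of finite rank, of the span of the Hessians of the listed quadratics. Define $u(x)$ as in Lemma \ref{lem:amitsur}. There is a finite-dimensional $W\supset N$ such that every listed $h$ can be written as
$$h(x)=\tilde h(P_Wx,u(x)),\qquad\tilde h(w,u)=h^0(w)+\ip{h^1}{u},$$
with $h^0$ a quadratic on $W$ and $h^1\in\R^n$. By Lemma \ref{lem:amitsur}, every polynomial identity among the listed quadratics also holds among the $\tilde h$ on all of $W\times\R^n$.

We claim that
\begin{equation}\label{lifted}
\tilde f\geqslant\varphi\quad\mbox{on }\ \tilde S=\{(w,u)\mid\tilde g_i\leqslant0,\ \tilde s_j\geqslant0\mbox{ for all }i,j\}.
\end{equation}
Suppose that $\tilde f<\varphi$ at a point of $\tilde S$. In case (a), the left side of \eqref{pos} would be nonpositive there and the right side positive. In case (b), \eqref{null} would give $\tilde v=0$, and then \eqref{extra} would give $\tilde e=0$ and $\tilde f\geqslant\varphi$. This proves \eqref{lifted}.

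Fix $x\in F$ and put $w=P_Wx$. Minimizing $\tilde f(w,u)$ over all $u$ with $(w,u)\in\tilde S$ is a linear program. The point $u(x)$ is feasible for it, and its value is at least $\varphi$. Its dual therefore attains the same value at a vertex $(\lambda,\mu)$ of the polyhedron
$$D=\Big\{(\lambda,\mu)\geqslant0\ \Big|\ f^1+\sum_i\lambda_ig_i^1-\sum_j\mu_js_j^1=0\Big\},$$
which does not depend on $w$. On $w+W^\perp$, the function $L(\cdot,\lambda)-\sum_j\mu_js_j$ is constant and equal to this value. Hence $L(\cdot,\lambda)\geqslant\varphi$ on $w+W^\perp$.

By \eqref{garding}, $L(\cdot,\lambda)$ is strongly convex on $w+W^\perp$. Its minimizer $X_\lambda(w)$ there is an affine function of $w$, and
$$f(x)\geqslant L(x,\lambda)\geqslant\varphi+\beta\|x-X_\lambda(w)\|^2.$$
Let $E$ be the span of the sets $X_\lambda(W)$ over the finitely many vertices of $D$. Then $E$ has finite dimension, and \eqref{growth} holds with $\gamma=\beta$. Theorem \ref{thm:crit} completes the proof.
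\end{proof}

We arrive at the answer to the question in \cite{Dong}.

\begin{corollary}\label{cor:answer}
Assume {\rm(A1)--(A3)}, let $\bar x\in F$, and consider the statements:
\begin{itemize}
\item[{\rm(i)}] $\Sol(\omega)=\{\bar x\}$;
\item[{\rm(ii)}] for some finite-dimensional $E\ni\bar x$, the point $\bar x$ is the unique solution of the intermediate problem on $W_E$;
\item[{\rm(iii)}] the certificate \eqref{null} exists.
\end{itemize}
Then {\rm(ii)} and {\rm(iii)} are equivalent and imply {\rm(i)}. All three are equivalent if at most two constraints are nonlinear, or if the gradients of the constraints active at $\bar x$ are linearly independent. With three ellipsoidal constraints, {\rm(i)} can hold while {\rm(ii)} and {\rm(iii)} fail.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:test} and Theorems \ref{thm:crit} and \ref{thm:alg}, each of (ii) and (iii) is equivalent to (i) together with finite determinacy. If (i) holds and the active gradients are independent, there is only one optimal multiplier. So Theorem \ref{thm:main} gives finite determinacy under either hypothesis. The last assertion follows from Example \ref{ex:three}.
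\end{proof}

Without (A1), the implication from (i) to (iii) fails even on a ball.

\begin{example}
Minimize $f(x)=\sum_nx_n^2/n$ over the unit ball of $\ell^2$. Assumptions (A2) and (A3) hold, $0$ is the unique solution, and no constraint is active there. A certificate \eqref{null} would read $\|x\|^{2k}+q=pf$ with $p,q\in{\cal P}(1-\|x\|^2)$. Since $p$ is bounded on the ball, this would give $\|x\|^{2k}\leqslant Cf(x)$ there. That is false at the $n$th unit vector for large $n$.
\end{example}

\section{Conclusions}

Under (A1)--(A3), three kinds of finite evidence for global optimality are available for exactly the same problems: finitely many operator--vector products with a G\aa rding bound, an exact intermediate problem, and a Krivine--Stengle identity in finitely many quadratics. A unique solution always has such evidence when the active gradients are independent or at most two constraints are nonlinear. With three nonlinear constraints it may have none. Verification is understood here in exact arithmetic, and we give no bound on $\dim E$ or on the degree of the identities.

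The algebraic counterexamples concern the cone $\cal P$ defined in Section 4. Identity \eqref{cert} shows that squared norms of Hilbert-space-valued polynomials can certify more than $\cal P$ can. We do not know whether, under (A1)--(A3), every unique solution has a certificate of the form \eqref{null} once all such squared norms are admitted.

\end{document}
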